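\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{Theorem}{Theorem}\newtheorem{Lemma}{Lemma}\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}\newtheorem{Remark}{Remark}\newtheorem{Case}{Case}
\newcommand{\ii}{\mathbf i}\newcommand{\ee}{{\rm e}}
\newcommand{\cH}{\mathcal H}\newcommand{\cP}{\mathcal P}
\newcommand{\re}{\operatorname{Re}}\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Sharp eigenvalue bounds for a non-Hermitian band Toeplitz preconditioner with vanishing symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrices $T_n^{-1}(g)T_n(f)$, where $g(x)=1-\ee^{\ii x}$ and the ratio $h=f/g$ takes values in a real interval $[r,R]$, $0<r<R$. Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana use this pair as a model of optimal non-Hermitian preconditioning, under conditions on $h$ that they leave open. The eigenvalues are always distributed as $h$, and they lie in $[r,R]$ when $h$ is even. Our main result determines how badly localization fails in general. In the worst case over measurable $h$, the smallest modulus of an eigenvalue has exact order $n^{-\gamma}$, where
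$$\gamma=1-\frac{2\theta}{\pi},\qquad \tan\theta-\theta=\frac{\pi r}{R-r},\qquad 0<\theta<\frac\pi2,$$
while the largest modulus and the number of outliers both have exact order $\log n$. One fixed symbol attains each of these orders along a subsequence, up to an arbitrarily slowly growing factor. We also prove that a bound $|h(x)-h_0|\le\omega(|x|)$, with $r<h_0<R$, guarantees spectral equivalence if and only if the modulus $\omega$ satisfies the Dini condition. As applications we obtain a continuous $h$ for which preconditioned GMRES has no linear convergence rate uniform in the size and the right-hand side, and continuous 2-level symbols whose outlier count is not bounded by a multiple of the square root of the matrix size.
\end{abstract}

\section{Introduction}

For $a\in L^1(-\pi,\pi)$, let
$$\widehat a_j:=\frac1{2\pi}\int_{-\pi}^{\pi}a(x)\ee^{-\ii jx}dx,\qquad T_n(a):=[\widehat a_{i-j}]_{i,j=0}^{n-1}$$
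be its Fourier coefficients and its Toeplitz matrices. When $f$ has zeros, a standard preconditioner for $T_n(f)$ is a band matrix $T_n(g)$ whose symbol has the same zeros. We call the two sequences \emph{spectrally equivalent} if the moduli of the eigenvalues of $T_n^{-1}(g)T_n(f)$ stay between two positive constants. If $g\ge0$ and $0<r\le f/g\le R$, all these eigenvalues lie in $[r,R]$, whatever the regularity of $f/g$; see \cite{Chan,DFS}.

Non-Hermitian band preconditioners were considered in \cite{CC,HST}. The localization theorem of \cite{ST,HST} says that, for sectorial $g$, a number $\lambda$ is not an eigenvalue if $f-\lambda g$ is sectorial. Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana \cite{DGMSS} added a distribution theorem for multilevel block matrices, which requires that $0$ lie outside the convex hull of the essential numerical range of $g$. Their experiments suggest that preconditioners with vanishing symbols also behave well, and they ask for a fuller theory of localization and of the number of outliers. Their model \cite[Example 1]{DGMSS} is
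\begin{equation}\label{model}
Q\begin{pmatrix}(1-\ee^{\ii\langle j,x\rangle})\varphi_1&0\\0&\varphi_2\end{pmatrix}Q^{-1}
\quad\mbox{preconditioned by}\quad
Q\begin{pmatrix}1-\ee^{\ii\langle j,x\rangle}&0\\0&1\end{pmatrix}Q^{-1},
\end{equation}
with $\varphi_1,\varphi_2$ between positive constants. Optimality is asserted there under further properties of $\varphi_i$ and $Q$, which are not specified.

We treat \eqref{model} for constant $Q$. With one level it reduces to a scalar problem (Section \ref{multi}). Fix $0<r<R$ and put
$$g(x):=1-\ee^{\ii x},\qquad S:=[r,R],\qquad \cH:=\{h\in L^\infty:h\in S\mbox{ a.e.}\},\qquad A_n(h):=T_n^{-1}(g)T_n(gh).$$
Let $\rho_n^-(h)$ and $\rho_n^+(h)$ be the smallest and the largest modulus of an eigenvalue of $A_n(h)$. Let $q_\epsilon(n,h)$ count, with multiplicity, the eigenvalues at distance greater than $\epsilon$ from $S$ (the outliers). Our results are of three kinds.
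\begin{itemize}
\item \emph{Conditions for localization.} For even $h$ the spectrum lies in $S$ (Proposition \ref{even}). Among conditions $|h(x)-h_0|\le\omega(|x|)$ with $r<h_0<R$, those that force spectral equivalence are exactly the Dini conditions (Theorem \ref{dini}).
\item \emph{The worst case.} The extreme values over $\cH$ of $\rho_n^-$, $\rho_n^+$ and $q_\epsilon$ have exact orders $n^{-\gamma}$, $\log n$ and $\log n$, with an explicit $\gamma\in(0,1)$ depending on $R/r$. This is the main result (Theorem \ref{main}). In particular, an eigenvalue can approach $0$ at a power rate however close $R/r$ is to $1$.
\item \emph{Fixed symbols.} These orders are nearly attained, along subsequences, by a measurable $h$ independent of $n$. The three failures also occur, without rates, for a continuous $h$ (Theorem \ref{fixed}).
\end{itemize}

The eigenvalues outside $S$ turn out to be the complex numbers $\lambda$ for which the $n$-th orthogonal polynomial of the complex weight $h-\lambda$ vanishes at $1$. The closest earlier analysis is therefore that of Steklov's problem on the growth of orthogonal polynomials \cite{ADT,Den}. For weights in $\cH$, the paper \cite{Den} contains power upper bounds due to Nazarov and power lower bounds due to Denisov. These do not identify the exponent, so we prove the growth estimate that we need as a tool (Proposition \ref{growth}). Growth alone does not produce outliers: the weight used in Section \ref{wave} has maximal growth, but it is even, and the outliers appear only after a small translation. From \cite{ADT,Den} we borrow Bernstein's fixed point equation, the use of polynomial approximations to fractional powers, and the idea of comparing two weights that agree on an arc.

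Section \ref{loc} contains the localization results, Section \ref{sharp} the main theorem, and Section \ref{appl} the applications.

We use the following notation. Functions of $x$ are $2\pi$-periodic and are identified with functions of $t=\ee^{\ii x}$. An integral without limits is the mean over $(-\pi,\pi)$, and $\|\cdot\|_p$ refers to this mean. The space of polynomials of degree at most $n$ is $\cP_n$, and $p^*(z):=z^n\overline{p(1/\bar z)}$ for $p\in\cP_n$. The orthogonal projection of $L^2$ onto $\cP_{n-1}$ is $\Pi_n$, so that $T_n(a)p=\Pi_n(ap)$. We write $d(\lambda)$ for the distance from $\lambda$ to $S$. The letters $c,C$ denote positive constants independent of $n$ and $h$, and $\asymp$ means that the ratio stays between two such constants for large $n$.

\section{Localization results under symmetry or a Dini condition}\label{loc}

Let $h\in\cH$ and $\lambda\notin S$. Since $\|(T_n(h)-\lambda)^{-1}\|\le1/d(\lambda)$, there is a unique monic polynomial $\Phi_\lambda$ of degree $n$ with $\Pi_n((h-\lambda)\Phi_\lambda)=0$, namely
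$$\Phi_\lambda=t^n-(T_n(h)-\lambda)^{-1}\Pi_n(ht^n).$$
It is holomorphic in $\lambda$, also at $\infty$, and
\begin{gather}
\|\Phi_\lambda\|_2\le1+R/d(\lambda),\qquad\|\Phi_\lambda\|_\infty\le1+R\sqrt n/d(\lambda),\label{crude}\\
\Phi_\lambda=t^n+(\lambda-h_0)^{-1}\Pi_n((h-h_0)\Phi_\lambda)\qquad\mbox{for every constant }h_0\ne\lambda.\label{fix}
\end{gather}

\begin{Lemma}\label{det}
For $\lambda\notin S$,
$$E_n(\lambda):=\Phi_\lambda(1)=\frac{\det(A_n(h)-\lambda)}{\det(T_n(h)-\lambda)}.$$
Moreover, $\lambda$ is an eigenvalue of $A_n(h(\cdot+x_0))$ if and only if $\Phi_\lambda(\ee^{\ii x_0})=0$.
\end{Lemma}
\begin{proof}
If $p\in\cP_{n-1}$ and $y=T_n(g)p$, then $gp=y-y(1)t^n$. Hence $T_n(gh)T_n^{-1}(g)$, which is similar to $A_n(h)$, maps $y$ to $T_n(h)y-y(1)\Pi_n(ht^n)$. The determinant formula for a rank one update gives the first claim. Translating $h$ by $x_0$ replaces $\Phi_\lambda(t)$ by $\ee^{-\ii nx_0}\Phi_\lambda(\ee^{\ii x_0}t)$.
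\end{proof}

Put $\Phi:=\Phi_0$ and $\kappa:=\int|\Phi|^2h\in S$. We recall three classical facts \cite[Theorems 1.7.1, 1.7.8, 2.2.7]{Simon}.
\begin{itemize}
\item[(O1)] $\Phi^*$ has no zeros in the closed unit disk, so $b:=\Phi/\Phi^*$ is a Blaschke product of degree $n$.
\item[(O2)] $h$ and $\kappa/|\Phi|^2$ have the same Fourier coefficients of index $|j|\le n$.
\item[(O3)] The Christoffel--Darboux formula holds:
$$K(z,\zeta):=\sum_{i,j=0}^{n-1}(T_n^{-1}(h))_{ij}z^i\bar\zeta^j=\frac{\Phi^*(z)\overline{\Phi^*(\zeta)}-\Phi(z)\overline{\Phi(\zeta)}}{\kappa(1-z\bar\zeta)}.$$
\end{itemize}
For $|\zeta|=1$ we have $K(\zeta,\zeta)\ge n/R$ and $|(\Phi^*)'(\zeta)|\le n|\Phi(\zeta)|+|\Phi'(\zeta)|$. Letting $z\to\zeta$ in (O3) gives
\begin{equation}\label{below}
nr/R\le|\Phi(\zeta)|\,\big(n|\Phi(\zeta)|+2|\Phi'(\zeta)|\big),\qquad|\zeta|=1.
\end{equation}

The next Lemma shows in particular that the conclusion of the distribution theorem of \cite{DGMSS} holds on all of $\cH$. The failures found below are thus invisible in the limiting distribution.

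\begin{Lemma}\label{jensen}
For each $\epsilon>0$ there are a compact set $\Gamma\subset\mathbb C\setminus S$ and a constant $C$ such that $q_\epsilon(n,h)\le C\log\max_\Gamma|E_n|$ for all $n$ and $h\in\cH$. Furthermore $\{A_n(h)\}\sim_\lambda h$, that is, $\frac1n\sum_jF(\lambda_j(A_n(h)))\to\int F(h)$ for every continuous $F$ with compact support in $\mathbb C$.
\end{Lemma}
\begin{proof}
The map $J(w)=\frac{R+r}2+\frac{R-r}4(w+w^{-1})$ sends the unit disk conformally onto the complement of $S$ in the sphere, and $E_n(J(0))=1$. The outliers correspond to zeros of $E_n\circ J$ in some disk $|w|\le s$, where $s=s(\epsilon)\in(0,1)$. Jensen's formula on $|w|=\sqrt s$ proves the first claim.

By the same formula, $\log|E_n\circ J|$ has nonnegative mean on each circle $|w|=s<1$. By \eqref{crude}, the mean of its absolute value is then at most $2\log(1+C\sqrt n(1-s)^{-2})$. So $\log|E_n|$ has $L^1$ norm $O(\log n)$ on bounded subsets of $\mathbb C$. Integrating it against $\Delta F/(2\pi)$, for smooth $F$ with compact support, we get
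$$\textstyle\sum_jF(\lambda_j(A_n(h)))-\sum_jF(\lambda_j(T_n(h)))=O(\log n).$$
Szeg\H o's theorem $\{T_n(h)\}\sim_\lambda h$ and uniform approximation of $F$ finish the proof.
\end{proof}

\begin{Proposition}\label{even}
If $h\in\cH$ is even, all eigenvalues of $A_n(h)$ lie in $S$.
\end{Proposition}
\begin{proof}
Let $\lambda\notin S$, $a=h-\lambda$ and $T_n(ga)p=0$. Then $y=ap$ satisfies $\widehat y_{-1}=\widehat y_0=\dots=\widehat y_{n-1}$, so $T_n(a)p$ is a constant vector. The matrix $T_n(a)$ is invertible and commutes with reversal of the coordinates. Hence $p(t)=t^{n-1}p(1/t)$, and so $\widehat y_n=\widehat y_{-1}$. It follows that $T_{n+1}(a)(gp)=0$, whence $p=0$.
\end{proof}

\begin{Theorem}\label{dini}
Let $r<h_0<R$, let $\omega$ be continuous and nondecreasing on $[0,\pi]$ with $\omega(0)=0$, and let $\cH_\omega:=\{h\in\cH:|h(x)-h_0|\le\omega(|x|)\mbox{ for a.e. }|x|\le\pi\}$.
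\begin{itemize}
\item[(i)] If $\int_0^\pi\omega(x)\,dx/x<\infty$, then $c\le\rho_n^-(h)\le\rho_n^+(h)\le C$ and $q_\epsilon(n,h)\le C_\epsilon$ for all $n$, $\epsilon>0$ and $h\in\cH_\omega$.
\item[(ii)] If $\int_0^\pi\omega(x)\,dx/x=\infty$, then $\sup_n\rho_n^+(h)=\infty$ for some continuous $h\in\cH_\omega$.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) Let $L=\lceil\log_2n\rceil$, let $I_j=\{2^{-j-1}\pi<|x|\le2^{-j}\pi\}$ for $0\le j<L$, and let $I_L=\{|x|\le2^{-L}\pi\}$. Denote by $[u]_j$ the quadratic mean of $|u|$ over $I_j$. The convolution kernel of $\Pi_n$ is bounded by $C\min(n,1/|x|)$, and its derivative by $Cn\min(n,1/|x|)$. Therefore
\begin{equation}\label{shell}
[\Pi_nu]_j+|(\Pi_nu)(1)|+n^{-1}|(\Pi_nu)'(1)|\le C\sum_i[u]_i.
\end{equation}
For the first term, use $\|\Pi_n\|=1$ on the parts of $u$ with $|i-j|\le1$, and note that the other sets $I_i$ are at distance at least $c2^{-i}$ from $I_j$.

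Let $d(\lambda)\ge d_0>0$. By \eqref{fix} and \eqref{shell},
$$\max_j[\Phi_\lambda]_j\le1+\frac C{d_0}\sum_i\omega(2^{-i}\pi)[\Phi_\lambda]_i.$$
Choose $i_0$ with $\frac C{d_0}\sum_{i\ge i_0}\omega(2^{-i}\pi)\le\frac12$. The terms with $i<i_0$ are bounded by \eqref{crude}, and the others are absorbed on the left. Thus $\max_j[\Phi_\lambda]_j$ is bounded, and \eqref{shell} gives
\begin{equation}\label{normal}
|E_n(\lambda)|+n^{-1}|\Phi_\lambda'(1)|\le C(r,R,\omega,d_0).
\end{equation}
Lemma \ref{jensen} now bounds $q_\epsilon$. By \eqref{normal}, the functions $E_n$ are equicontinuous at $0$ and at $\infty$. We have $E_n(\infty)=1$, and $|E_n(0)|\ge c$ by \eqref{below}. So fixed neighborhoods of $0$ and $\infty$ contain no eigenvalues.

(ii) The continuous members of $\cH_\omega$ form a complete metric space $X$ in the uniform norm. Suppose the claim is false. Baire's theorem gives a nonempty open set $O\subset X$ and a number $\varrho>R$ such that $\rho_n^+\le\varrho$ on $O$ for all $n$. Note that $\omega>0$ on $(0,\pi]$. Starting from $h\in O$, we shrink $h-h_0$ slightly, cut it off near $0$ and mollify. This yields a smooth $h_1\in O$ equal to $h_0$ near $0$. For small $\delta$, the set $O$ then contains every continuous real perturbation of $h_1$ supported in $|x|\le\delta$ and bounded by $\omega(|x|)$.

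Since the Dini integral diverges, there is a smooth real odd function $k$, supported in $0<|x|<\delta$, with $|k(x)|\le\omega(|x|)/2$ and
\begin{equation}\label{largek}
\Big|\sum_{j\ge0}\widehat k_j\Big|=\frac1{2\pi}\Big|\int_0^\pi k(x)\cot(x/2)\,dx\Big|>\varrho.
\end{equation}
For $|\eta|=1$ take $h=h_1+k(\bar\eta t^n+\eta t^{-n})\in O$. These symbols satisfy $|h-h_0|\le C|x|$ uniformly in $n$. By \eqref{normal}, their functions $E_n$ form a normal family on the complement of $S$ in the sphere.

By \eqref{fix} with the constant $0$, we have $\Phi_\lambda=\sum_m\lambda^{-m}p_m$ for $|\lambda|>R$, where $p_0=t^n$ and $p_{m+1}=\Pi_n(hp_m)$. Let $\Pi_-$ and $\Pi_+$ retain the negative and the nonnegative frequencies, and define
$$u_0=1,\quad v_0=0,\qquad u_{m+1}=\Pi_-(h_1u_m+kv_m),\quad v_{m+1}=\Pi_+(h_1v_m+ku_m).$$
We have
$$h(t^nu+\eta v)=t^n(h_1u+kv)+\eta(h_1v+ku)+\bar\eta t^{2n}ku+\eta^2t^{-n}kv.$$
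By induction on $m$, it follows that $p_m=t^nu_m+\eta v_m+o(1)$ as $n\to\infty$, in the $\ell^1$ norm of the Fourier coefficients. By Vitali's theorem, $E_n\to u+\eta v$ locally uniformly, where $u(\lambda),v(\lambda)$ are holomorphic and independent of $\eta$, with
$$u(\infty)=1,\qquad v(\lambda)=\lambda^{-1}\sum_{j\ge0}\widehat k_j+O(\lambda^{-2}).$$
By Hurwitz's theorem, $u+\eta v$ has no zeros in $|\lambda|>\varrho$. As this holds for every $\eta$, we get $|v|\ne|u|$ there, and so $|v|<|u|$ by connectedness. The Schwarz lemma gives $|v/u|\le\varrho/|\lambda|$, which contradicts \eqref{largek}.
\end{proof}

\begin{Remark}
Part (i) cannot be obtained from the sectorial criterion. Let $h$ be continuous, and suppose that $g(h-\lambda)$ is sectorial for $\lambda=h(0)\pm\ii y$ with some $y>0$. Each function $g\,(1\pm\ii(h-h(0))/y)$ then takes values in a closed half-plane bounded by a line through $0$. Its directions as $x\to0^\pm$ and its value at $\pi$ show that this is the right half-plane. Hence $|h(x)-h(0)|\le y|\tan(x/2)|$. For continuous $h$, the criterion therefore gives a bounded region only if $h$ is Lipschitz at $0$.
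\end{Remark}

\section{Sharp bounds for the extreme eigenvalues and the outliers}\label{sharp}

Define $\theta\in(0,\pi/2)$ and $\gamma\in(0,1)$ by
\begin{equation}\label{gamma}
\tan\theta-\theta=\frac{\pi r}{R-r},\qquad\gamma:=1-\frac{2\theta}\pi.
\end{equation}
For instance, $\gamma\approx0.14$ if $R=2r$ and $\gamma\approx0.43$ if $R=10r$.

\begin{Theorem}\label{main}
Let $0<r<R$ and $\epsilon>0$. As $n\to\infty$,
$$\inf_{h\in\cH}\rho_n^-(h)\asymp n^{-\gamma},\qquad\sup_{h\in\cH}\rho_n^+(h)\asymp\log n,\qquad\sup_{h\in\cH}q_\epsilon(n,h)\asymp\log n,$$
with constants depending only on $r$, $R$ and, in the last relation, $\epsilon$.
\end{Theorem}

The proof rests on two results. Proposition \ref{growth} is an estimate valid for every $h$, and Proposition \ref{example} supplies the extremal symbols. Throughout, $n\ge2$.

\subsection{An estimate valid for every symbol}

Fix $|z|<1$, and let $P:=(1-|z|^2)/|t-z|^2$ be the Poisson kernel. With $b_0:=b(z)$, let $p$ be the unimodular multiple of
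$$\frac{\Phi^*-\bar b_0\Phi}{\sqrt{\kappa(1-|b_0|^2)}}$$
for which $p(z)>0$. Then $p$ has no zeros in the closed disk, $p^*(z)=0$, and $p,p^*$ span the same space as $\Phi,\Phi^*$. The Blaschke product $B:=p^*/p$ vanishes at $z$, so it maps the measure $P\,dx/2\pi$ to the uniform measure on the circle. We have
$$\frac1{|p|^2}=\frac\kappa{|\Phi|^2}\Big(1+2\re\sum_{j\ge1}(\bar b_0b)^j\Big),\qquad\frac{b^j}{|\Phi|^2}=\frac{t^nb^{j-1}}{(\Phi^*)^2}.$$
By (O2), it follows that
\begin{equation}\label{moments}
\mbox{$h$ and $|p|^{-2}$ have the same Fourier coefficients of index $|j|<n$.}
\end{equation}
The trigonometric polynomial $|p|^2P=|p^*|^2P$ has degree less than $n$, so $\int|p|^2hP=1$. Set
$$\alpha(h):=\int B|p|^2hP,\qquad\mbox{so that }|\alpha(h)|<1.$$

\begin{Lemma}\label{angle}
For $h\in\cH$ and $|z|<1$ we have $|\alpha(h)|\le\cos\theta+C|z|^{n/2}$, with an absolute constant $C$.
\end{Lemma}
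\begin{proof}
We may assume that $s:=|z|^n\le1/2$. Fix $|\eta|=1$. The function $\alpha$ is continuous on the weak-$*$ compact set $\cH$. Let $h$ maximize $\re(\eta\alpha)$, with maximum $\alpha_0$. It suffices to bound $\alpha_0$.

We first show that $h$ is a function of $B$. For $w\in\cH$ let
$$\mathcal E_\pm(w):=\min\Big\{\int|q|^2wP:\ q\in\cP_n,\ q(z)=1,\ \overline{q^*(z)}=\pm\eta\Big\}.$$
The difference of two admissible polynomials has the form $(t-z)(1-\bar zt)q_0=t|t-z|^2q_0$ with $q_0\in\cP_{n-2}$. Such polynomials are orthogonal to $\Phi$ and $\Phi^*$ in $L^2(hP)$. So for $w=h$ the minimizer is $q_\pm=(p\pm\eta p^*)/p(z)$, and
$$\mathcal E_\pm(h)=2\big(1\pm\re(\eta\alpha(h))\big)/p(z)^2.$$
The corresponding formula holds for each $w$. Hence $(1-\alpha_0)\mathcal E_+-(1+\alpha_0)\mathcal E_-$ is nonpositive on $\cH$ and vanishes at $h$. The derivative of $\mathcal E_\pm$ at $h$ in the direction $w-h$ is $\int|q_\pm|^2(w-h)P$. Therefore
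$$\int(w-h)\big(\re(\eta B)-\alpha_0\big)|p|^2P\le0\qquad\mbox{for all }w\in\cH.$$
Thus, almost everywhere, $h=R$ where $\re(\eta B)>\alpha_0$ and $h=r$ elsewhere.

Next we show that $|p|$ is nearly constant. Put $m_0=\int hP$ and $m_1=\int P/|p|^2$. Applying \eqref{moments} to the trigonometric polynomial $P|1-\bar z^nt^n|^2$ gives $(1-s)^2m_1\le(1+s)^2m_0$. For $j\ge1$,
$$\int\frac{B^jP}{|p|^2}=\int\frac{t^nB^{j-1}}{p^2}P.$$
This is $0$ for $j\ge2$. For $j=1$ it is $z^n/p(z)^2$, whose modulus is at most $sm_1$. So the image under $B$ of the measure with density $P/|p|^2$ has density at most $(1+2s)m_1$. As $h$ is a function of $B$,
$$\int hP/|p|^2\le(1+2s)m_1m_0\le(1+Cs)m_0^2.$$
Let $\nu$ be the probability measure with density $hP/m_0$, and let $Y=m_0|p|^2$. Then $\int Y\,d\nu=1$ and $\int Y^{-1}d\nu\le1+Cs$. The Cauchy--Schwarz inequality gives
$$\Big(\int|Y-1|\,d\nu\Big)^2\le\int\frac{(Y-1)^2}Y\,d\nu\le Cs.$$
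Consequently $\alpha_0=\int\re(\eta B)Y\,d\nu\le\int\re(\eta B)\,d\nu+C\sqrt s$. The last integral is at most $\cos\theta$. Indeed, $\eta B$ is uniformly distributed under $P$, so by \eqref{gamma}
$$\int\big(\re(\eta B)-\cos\theta\big)hP\le-r\cos\theta+\frac{R-r}\pi(\sin\theta-\theta\cos\theta)=0.\qedhere$$
\end{proof}

\begin{Proposition}\label{growth}
Let $N(q):=\|q\|_\infty+\big(\int|q|^2/(|x|+1/n)\big)^{1/2}$. For large $n$,
$$N(\Phi_\lambda)\le Cn^{\gamma/2}\qquad\mbox{for all $h\in\cH$ and all complex $\lambda$ with }|\lambda|\le(\log n)^{-2}.$$
\end{Proposition}
\begin{proof}
We begin with $\lambda=0$. By orthogonality, $h\Phi=\overline{J_1}+t^nJ_2$, where $J_1,J_2$ are in the Hardy space $H^2$, $J_1(0)=0$ and $J_2(0)=\kappa$. The function $\Omega:=\Phi J_1+\Phi^*J_2\in H^2$ has real part $h|\Phi|^2$ on the circle, and $\Omega(0)=\kappa$.

Fix $z$ and write $\Phi=y_1p+y_2p^*$. Then $\Phi(z)=y_1p(z)$ and $\Phi^*(z)=\bar y_2p(z)$. Computing $\int h\Phi\bar pP$ and $\int h\Phi\overline{p^*}P$ in two ways, we find
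$$\overline{J_1(z)}\,p(z)=y_1+\alpha y_2,\qquad J_2(z)\,p(z)=\bar\alpha y_1+y_2.$$
Hence $\Omega(z)=|y_1|^2+|y_2|^2+2\bar\alpha y_1\bar y_2$, and Lemma \ref{angle} gives
$$|\arg\Omega(z)|\le\arcsin|\alpha|\le\pi\gamma/2+C|z|^{n/2}.$$

For real $x_0$, consider $H(\zeta):=\log\Omega\big(\ee^{\ii x_0-(\zeta+\sqrt\zeta)/n}\big)$ in the right half-plane. Its imaginary part is bounded, and $|\im H(\ii y)|\le\pi\gamma/2+C\ee^{-\sqrt{|y|/8}}$ for real $y\ne0$. For $1\le\xi\le n$, the conjugate Poisson formula yields
$$\re H(\xi)-\re H(n)\le\frac1\pi\int_{-\infty}^\infty|\im H(\ii y)|\Big(\frac{|y|}{y^2+\xi^2}-\frac{|y|}{y^2+n^2}\Big)dy\le\gamma\log\frac n\xi+C.$$
Also $\re H(n)\le C$, because $|\Omega(z)|\le\kappa(1+|z|)/(1-|z|)$. Therefore
$$|\Phi(z)|^2\le\int|\Phi|^2P\le|\Omega(z)|/r\le Cs^{-\gamma}\qquad\mbox{if }|z|=\ee^{-s},\quad2/n\le s\le1.$$
A polynomial of degree $n$ grows in maximum modulus by at most the factor $\ee^2$ from radius $\ee^{-2/n}$ to radius $1$. So $\|\Phi\|_\infty^2\le Cn^\gamma$. The choice $z=\ee^{-s}$ gives $\int_{|x|\le s}|\Phi|^2dx\le Cs^{1-\gamma}$. Summing over dyadic values of $s$, we obtain $N(\Phi)\le Cn^{\gamma/2}$.

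The constants above are locally uniform in $(r,R)$, and $\gamma$ is a smooth function of $(r,R)$. Applying the result to $h-\lambda$, we get $N(\Phi_\lambda)\le Cn^{\gamma/2}$ for real $|\lambda|\le1/\log n$. The function $\log N(\Phi_\lambda)$ is subharmonic, and by \eqref{crude} it is at most $C\log n$ on $|\lambda|=1/\log n$. In the upper or lower half of this disk, the semicircle has harmonic measure at most $C|\lambda|\log n$ at $\lambda$. Hence
$$\log N(\Phi_\lambda)\le\tfrac\gamma2\log n+C+C|\lambda|(\log n)^2.\qedhere$$
\end{proof}

\subsection{The extremal symbols}\label{wave}

Fix $r\le r'<R'\le R$, and let $\theta',\gamma'$ be given by \eqref{gamma} for the pair $(r',R')$. Our examples are built from the even square wave
$$w_n(x):=\begin{cases}R'&\mbox{if }\sin(n|x|)<-\cos\theta',\\r'&\mbox{otherwise,}\end{cases}\qquad|x|<\pi.$$
With $\chi(x):=\ii\operatorname{sign}x$, we have $w_n=\sum_{j\in\mathbb Z}W_j(\chi t^n)^j$ in $L^2$, where
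$$W_0=r'+(R'-r')\frac{\theta'}\pi,\qquad W_j=(R'-r')\frac{\sin j\theta'}{\pi j}\quad(j\ne0).$$
Note that $0<W_1<W_0-r'$ and $W_1/W_0=\cos\theta'$.

In this subsection $\lambda$ lies in $\Lambda_0:=\{|\lambda|\le r/2\}$ or in $\Lambda_\infty:=\{|\lambda|\ge3R\}$, and the estimates are uniform in $\lambda$. Put
$$\sigma:=\frac{W_1}{W_0-\lambda},\qquad\beta=\beta(\lambda):=\frac1\pi\arcsin\sigma,\qquad\mu:=|\re\beta|.$$
Since $\sup|\sigma|<1$, we have $\mu\le\mu_1$ for some $\mu_1<1/2$, and $|\beta|$ is comparable to $1/(1+|\lambda|)$. On $\Lambda_0$ we have $\re\beta\ge c$. Finally, $\beta(0)=\gamma'/2$ and $\beta'(0)\ne0$.

It is convenient to work with $\Psi_\lambda:=(\Phi_{\bar\lambda})^*$, which is holomorphic in $\lambda$. It is the polynomial in $\cP_n$ with $\Psi_\lambda(0)=1$ for which the Fourier coefficients of $(h-\lambda)\Psi_\lambda$ of index $1,\dots,n$ vanish. By Lemma \ref{det},
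\begin{equation}\label{zero}
\Psi_\lambda(\ee^{\ii x_0})=0\quad\Longleftrightarrow\quad\bar\lambda\mbox{ is an eigenvalue of }A_n(h(\cdot+x_0)).
\end{equation}
A tilde marks the objects associated with $w_n$. Since $w_n$ is even, $\widetilde\Phi_\lambda(z)=z^n\widetilde\Psi_\lambda(1/z)$.

Let $U_\beta(z):=\big(\frac{1+z}{1-z}\big)^\beta$. Deforming Cauchy's integral onto the cuts $(-\infty,-1]$ and $[1,\infty)$ shows that, for $l\ge1$, the $l$-th Taylor coefficient of $U_{\pm\beta}$ has modulus at most
\begin{equation}\label{taylor}
\frac{2|\sin\pi\beta|}\pi\int_0^\infty\coth^\mu(s/2)\,\ee^{-ls}ds\le C|\beta|\,l^{\mu-1}.
\end{equation}

\begin{Lemma}\label{approx}
Let $X_n$ and $Y_n$ be the Taylor polynomials of degree $n-1$ of $(U_\beta+U_{-\beta})/2$ and $(U_\beta-U_{-\beta})/2$, and let $Z_n(z):=X_n(z)+z^nY_n(1/z)$. Then
$$\|\widetilde\Psi_\lambda-Z_n\|_2\le C|\beta|\,n^{\mu-1/2}.$$
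In particular, $\|\widetilde\Psi_\lambda\|_\infty=\|\widetilde\Phi_\lambda\|_\infty\le Cn^\mu$ for $\lambda\in\Lambda_0$.
\end{Lemma}
\begin{proof}
Let $a:=(w_n-\lambda)/(W_0-\lambda)=1+\sigma\sum_{j\ne0}(W_j/W_1)\chi^jt^{jn}$. Both $\|a\|_\infty$ and $\|T_n^{-1}(a)\|$ are bounded. Choose a sign, and set $U=U_{\pm\beta}(t)$ and $V=\pm U_{\pm\beta}(1/t)$. On the circle $U_\beta=|\cot(x/2)|^\beta\ee^{\chi\pi\beta/2}$, so
$$U-\sigma\chi V=\pm\cos(\pi\beta)V,\qquad V+\sigma\chi U=\pm\cos(\pi\beta)U.$$
These identities express $\sigma\chi U$ and $\sigma\chi V$ as combinations of $U,V$ with bounded constant coefficients. Using them and $\chi^2=-1$, we obtain the $L^1$-convergent expansion
$$a(U+t^nV)=\pm\cos(\pi\beta)(V+t^nU)+\sum_{j\ne0,1}t^{jn}(d_jU+e_jV),\qquad|d_j|+|e_j|\le C/|j|,$$
with constants $d_j,e_j$. Consider the Fourier coefficients of index $1,\dots,n$. The first term contributes only $\pm\cos\pi\beta$, at index $n$. By \eqref{taylor}, the series contributes to each of them at most
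$$C|\beta|\sum_{j\ge1}j^{-1}(jn)^{\mu-1}\le C|\beta|n^{\mu-1}.$$

Let $Z$ be the average of $U+t^nV$ over the two signs. The terms $\pm\cos\pi\beta$ cancel, so these $n$ coefficients of $aZ$ have Euclidean norm at most $C|\beta|n^{\mu-1/2}$. By \eqref{taylor}, $\|Z-Z_n\|_2$ has the same bound. Since $Z_n\in\cP_n$ and $Z_n(0)=1$, the function $q=(Z_n-\widetilde\Psi_\lambda)/t$ lies in $\cP_{n-1}$, and $\|T_n(a)q\|_2\le C|\beta|n^{\mu-1/2}$. This proves the first claim. The second follows from \eqref{taylor} and the inequality $\|q\|_\infty\le\sqrt n\|q\|_2$.
\end{proof}

\begin{Lemma}\label{compare}
Let $0<\delta\le\pi$, and let $h\in\cH$ agree with $w_n$ on $|x|<\delta$. For $|z-1|\le\delta/4$,
$$\Psi_\lambda(z)=F_\lambda(z)\widetilde\Psi_\lambda(z)+G_\lambda(z)\widetilde\Phi_\lambda(z),\qquad|F_\lambda(z)-1|+|G_\lambda(z)|\le C_\delta|\beta|,$$
where $F,G$ are holomorphic in $(\lambda,z)$. If also $|z|\le1$, then $|\widetilde\Psi_0(z)|\le C_\delta|\Psi_0(z)|$.
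\end{Lemma}
\begin{proof}
The polynomial $q=(\Psi_\lambda-\widetilde\Psi_\lambda)/t$ solves $T_n(w_n-\lambda)q=\Pi_n(\bar t(w_n-h)\Psi_\lambda)$. For real $\lambda<r$, formula (O3) for the weight $w_n-\lambda$ gives
$$\Psi_\lambda(z)=\widetilde\Psi_\lambda(z)+\frac z{\widetilde\kappa_\lambda}\int\frac{\widetilde\Psi_\lambda(z)\widetilde\Phi_\lambda(t)-\widetilde\Phi_\lambda(z)\widetilde\Psi_\lambda(t)}{t^n(t-z)}\,(w_n-h)\Psi_\lambda(t).$$
Here $1/\widetilde\kappa_\lambda$ is the last diagonal entry of $(T_{n+1}(w_n)-\lambda)^{-1}$, whose modulus is at most $1/d(\lambda)\le C|\beta|$. The identity extends to all $\lambda\notin S$ by analytic continuation. Where $w_n\ne h$ we have $|t-z|\ge c\delta$, so \eqref{crude} and the Cauchy--Schwarz inequality give the first claim. For the second, exchange the roles of $h$ and $w_n$, and use $|\Phi_0|\le|\Psi_0|$ in the closed disk.
\end{proof}

\begin{Proposition}\label{example}
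Fix $0<\delta\le\pi$ and $\epsilon>0$. For all large $n$, and every $h\in\cH$ that agrees with $w_n$ on $|x|<\delta$:
\begin{itemize}
\item[(a)] the translate $h(\cdot+\pi/(2n))$ satisfies $\rho_n^+\ge c\log n$ and $q_\epsilon\ge c\log n$;
\item[(b)] some translate $h(\cdot+x_0)$ with $|x_0|\le n^{-1/3}$ satisfies $\rho_n^-\le Cn^{-\gamma'}$.
\end{itemize}
The constants and the threshold for $n$ depend only on $r,R,r',R',\delta,\epsilon$.
\end{Proposition}
\begin{proof}
(a) Let $\lambda\in\Lambda_\infty$, $\zeta=\ee^{\ii\pi/(2n)}$ and $z_n=(n-1)/(n+1)$. We have $|\zeta^{\pm l}-z_n^l|\le Cl/n$. By \eqref{taylor}, the Taylor polynomial of degree $n-1$ of $U_{\pm\beta}$, evaluated at $\zeta$ or $1/\zeta$, therefore differs from $U_{\pm\beta}(z_n)=n^{\pm\beta}$ by $O(|\beta|n^\mu)$. Put $\tau=\beta\log n$. Since $\zeta^n=\ii$, Lemmas \ref{approx} and \ref{compare} give
$$\Psi_\lambda(\zeta)=\cosh\tau+\ii\sinh\tau+O\big(|\beta|\,\ee^{|\re\tau|}\big).$$
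The main term equals $\sqrt2\cosh(\tau+\ii\pi/4)$. It vanishes at $\tau_l=\ii\pi(l+1/4)$, and its modulus on the circles $|\tau-\tau_l|=1/2$ is bounded below by an absolute constant. These circles bound disjoint disks that omit $0$.

For small $\beta\ne0$, the map $\beta\mapsto\lambda=W_0-W_1/\sin\pi\beta$ is injective, with values in $\Lambda_\infty$ and $d(\lambda)>\epsilon$. If $c$ is small, Rouch\'e's theorem gives a zero in each disk with $0\le l\le c\log n$. By \eqref{zero}, these zeros give distinct outliers. The one with $l=0$ has $|\beta|\le2/\log n$, hence $|\lambda|\ge c\log n$.

(b) Let $\dot\Psi:=\partial_\lambda\Psi_\lambda|_{\lambda=0}$ and $\psi:=\dot\Psi/\Psi_0$. We look for a point of the circle at which $\psi$ is large.

\emph{Step 1: an interior point.} Let $\lambda\in\Lambda_0$ and $z=1-M\xi/n$, where $|\xi-1|\le1/2$, $M$ is large, and $n$ is large in terms of $M$. Until $M$ is fixed, constants do not depend on it. Since $1-|z|\ge M/(4n)$, every $u\in H^2$ satisfies $|u(z)|\le2\sqrt{n/M}\,\|u\|_2$. Apply this to the error in Lemma \ref{approx}, to its reversal, and to the Taylor tails of $U_{\pm\beta}$. By \eqref{taylor}, splitting the sums at $l=n/2$, both $z^nX_n(1/z)$ and $z^nY_n(1/z)$ are $O(n^\mu\ee^{-M/8}+n^\mu/M)$. Also $U_{-\beta}(z)=O(1)$. Thus both $\widetilde\Psi_\lambda(z)$ and $\widetilde\Phi_\lambda(z)$ equal
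$$\tfrac12U_\beta(z)+O(n^\mu M^{-1/2})=\tfrac12\Big(\frac{2n}{M\xi}\Big)^\beta\big(1+O(M^{\mu_1-1/2})\big).$$
Lemma \ref{compare} now gives
$$\Psi_\lambda(z)=\Big(\frac{2n}{M\xi}\Big)^{\beta(\lambda)}\big(k(\lambda)+O(M^{\mu_1-1/2})\big),\qquad k(\lambda):=\tfrac12\big(F_\lambda(1)+G_\lambda(1)\big).$$
The function $k$ is holomorphic and bounded. The last assertion of Lemma \ref{compare} shows that $|k(0)|\ge c$ for large $M$. So $|k|\ge c/2$ on a fixed disk about $0$.

Take logarithms and apply $\partial_\lambda\partial_\xi$ at $(\lambda,\xi)=(0,1)$, using Cauchy's estimates for the error. With $z_0=1-M/n$ we obtain
$$(M/n)\,\psi'(z_0)=\beta'(0)+O(M^{\mu_1-1/2}).$$
We now fix $M$ so large that
\begin{equation}\label{interior}
(1-z_0^2)|\psi'(z_0)|\ge c,\qquad|\Psi_0(z_0)|^2\ge cn^{\gamma'}.
\end{equation}

\emph{Step 2: passage to the circle.} We derive a localized form of Bernstein's inequality for rational functions (compare \cite{BE}). Let $P$ be the Poisson kernel at $z_0$, and put $b_0=b(z_0)$ and $v=(t-z_0)/(1-z_0t)$. Then $(1-z_0^2)\psi'(z_0)=\int\psi\bar vP$. On the circle, $b\bar\psi=\dot\Psi^*/\Psi_0$, which extends holomorphically to the disk. Since $v(z_0)=0$, it follows that $\int\psi\bar b^j\bar vP=0$ for $j=1,2$. Hence
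\begin{equation}\label{bern}
c\le\Big|\int\psi\,(1-b_0\bar b)^2\,\bar vP\Big|\le\int|\psi|\,|1-b_0\bar b|^2P.
\end{equation}
By \eqref{crude}, Cauchy's estimate and (O2), we have $\|\psi\|_1\le\|\dot\Psi\|_2\|1/\Phi\|_2\le C$. On $|x|>n^{-1/3}$ we have $P\le Cn^{-1/3}$, so this set contributes $o(1)$ to the right side of \eqref{bern}. On the other hand, (O3) and \eqref{interior} give
$$\int|1-b_0\bar b|^2P=1-|b_0|^2=\frac{\kappa(1-z_0^2)K(z_0,z_0)}{|\Psi_0(z_0)|^2}\le\frac{R/r}{|\Psi_0(z_0)|^2}\le Cn^{-\gamma'}.$$
So there is $\zeta=\ee^{\ii x_0}$ with $|x_0|\le n^{-1/3}$ and $|\psi(\zeta)|\ge cn^{\gamma'}$.

\emph{Step 3: the eigenvalue.} By \eqref{below}, Bernstein's inequality $\|q'\|_\infty\le n\|q\|_\infty$ and Lemma \ref{approx}, we have $|\widetilde\Psi_0(\zeta)|\ge cn^{-\gamma'/2}$. By Lemma \ref{compare}, the same holds for $\Psi_0(\zeta)$. On a fixed disk about $0$ we have $\mu\le\gamma'$, and therefore $|\Psi_\lambda(\zeta)|\le Cn^{\gamma'}$. Taylor's formula gives, on a smaller fixed disk,
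$$\Psi_\lambda(\zeta)/\Psi_0(\zeta)=1+\lambda\psi(\zeta)+O(|\lambda|^2n^{3\gamma'/2}).$$
On the circle $|\lambda|=2/|\psi(\zeta)|\le Cn^{-\gamma'}$, the error is $O(n^{-\gamma'/2})$, whereas $|1+\lambda\psi(\zeta)|\ge1$. Rouch\'e's theorem gives a zero inside this circle, and \eqref{zero} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{example}, with $(r',R')=(r,R)$ and $h=w_n$, shows that the three orders are attained. It remains to prove the opposite bounds for an arbitrary $h\in\cH$.

Lemma \ref{jensen} and \eqref{crude} give $q_\epsilon(n,h)\le C\log n$.

Let $L_n\le C\log n$ be the norm of $\Pi_n$ on $L^\infty$. If $|\lambda|>2RL_n$, then \eqref{fix} with $h_0=0$ gives $\|\Phi_\lambda-t^n\|_\infty<\frac12\|\Phi_\lambda\|_\infty$. Hence $\|\Phi_\lambda-t^n\|_\infty<1$ and $\Phi_\lambda(1)\ne0$. Thus $\rho_n^+(h)\le2RL_n$.

Finally, let $\lambda$ be an eigenvalue. To prove $|\lambda|\ge cn^{-\gamma}$, we may assume $|\lambda|\le(\log n)^{-2}$. By Lemma \ref{det}, $\Phi_\lambda=gq$ with $q\in\cP_{n-1}$, and orthogonality gives $\int(h-\lambda)g|q|^2=0$. Since $\re g=|g|^2/2$ and $\Phi_\lambda$ is monic,
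$$\frac r2\le\frac12\int h|\Phi_\lambda|^2=\re\int hg|q|^2\le|\lambda|\int\frac{|\Phi_\lambda|^2}{|g|}.$$
On $|x|\le1/n$, Bernstein's inequality gives $|\Phi_\lambda|\le n|x|\,\|\Phi_\lambda\|_\infty$. So the last integral is at most $CN(\Phi_\lambda)^2$, which is at most $Cn^\gamma$ by Proposition \ref{growth}.
\end{proof}

\section{Some applications and examples}\label{appl}

\subsection{One-level examples}

The extremal symbols above depend on $n$. Since Proposition \ref{example} prescribes them only near $0$, they can be combined into one symbol.

\begin{Theorem}\label{fixed}
Let $0<r<R$.
\begin{itemize}
\item[(i)] For every positive sequence $\varepsilon_n\to0$ there is $h\in\cH$ for which each of the inequalities
$$\rho_n^-(h)<n^{-\gamma}/\varepsilon_n,\qquad\rho_n^+(h)>\varepsilon_n\log n,\qquad q_1(n,h)>\varepsilon_n\log n$$
holds for infinitely many $n$.
\item[(ii)] There is a continuous $h\in\cH$ with $\liminf\rho_n^-(h)=0$ and $\limsup\rho_n^+(h)=\limsup q_1(n,h)=\infty$.
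\end{itemize}
\end{Theorem}
\begin{proof}
(i) The set $\cH$ is complete in the $L^1$ metric. Fix $m$ and one of the three inequalities. The symbols satisfying it for some $n\ge m$ form an open set, by continuity of the eigenvalues. This set is also dense. Indeed, given $h$ and $\delta$, replace $h$ by $w_n$ on $|x|<\delta$, with $(r',R')=(r,R)$, and translate as in Proposition \ref{example}. For large $n$ the new symbol satisfies the inequality, and its distance from $h$ is at most $C\delta+o(1)$. Baire's theorem gives the claim.

(ii) We argue in the same way on the continuous members of $\cH$, with the uniform metric and the inequalities $\rho_n^-<1/m$, $\rho_n^+>m$, $q_1>m$. Only density needs comment. Given a continuous $h$ and $\eta>0$, choose $\delta$ and an interval $[r',R']\subseteq S$, with $0<R'-r'\le\eta$, that contains $h(x)$ for $|x|<\delta$. Insert the square wave with these levels and translate. For large $n$, the result satisfies the chosen inequality and is within $2\eta$ of $h$ in $L^\infty$. Its Fej\'er means of high order are continuous, belong to $\cH$, lie within $3\eta$ of $h$, and still satisfy the inequality.
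\end{proof}

\begin{Case}[GMRES]
Let $h$ be as in Theorem \ref{fixed}(ii), and fix $m$. We claim that, for infinitely many $n$, there is a unit vector $v\in\mathbb C^n$ such that
\begin{equation}\label{gmres}
\min_{p\in\cP_m,\ p(0)=1}\|p(A_n(h))v\|\ge\frac1{2\sqrt{m+2}}.
\end{equation}
The left side is the residual norm after $m$ steps of GMRES on the left-preconditioned system with initial residual $v$. So no bound $C\varrho^m$ with $\varrho<1$ holds uniformly in $n$ and in the right-hand side, even though $f/g$ is continuous and $R/r$ may be arbitrarily close to $1$.

To prove the claim, take a subsequence along which an eigenvalue $\lambda_0$ tends to $0$. The function $h$ is not constant. By Lemma \ref{jensen}, there are eigenvalues $\lambda_1,\dots,\lambda_{m+1}$ converging to distinct points of its range. If $|p(\lambda_j)|\le1/2$ for all $j\ge1$, interpolation bounds the coefficients of $p$, and so $p(\lambda_0)=1+o(1)$ uniformly. Thus, for large $n$ in the subsequence, $\max_{0\le j\le m+1}|p(\lambda_j)|\ge1/2$ for every admissible $p$.

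Ball's theorem \cite{Ball} states that, for any unit vectors $y_0,\dots,y_{m+1}$ in a complex Hilbert space, some unit vector $v$ satisfies $|y_j^*v|\ge(m+2)^{-1/2}$ for all $j$. Apply it to unit left eigenvectors for the $\lambda_j$. Since $\|p(A_n(h))v\|\ge|p(\lambda_j)|\,|y_j^*v|$, we obtain \eqref{gmres}.
\end{Case}

\subsection{Block and 2-level examples}\label{multi}

\begin{Case}
Consider \eqref{model} with one level, $j=1$, a constant invertible $Q$, and $\varphi_1,\varphi_2\in\cH$. Conjugating by $I_n\otimes Q$ and permuting the coordinates turns the preconditioned matrix into $A_n(\varphi_1)\oplus T_n(\varphi_2)$. The second summand has its spectrum in $S$. Hence Proposition \ref{even} and Theorems \ref{dini}--\ref{fixed} hold for these block matrices, with $h=\varphi_1$.
\end{Case}

\begin{Case}
Consider \eqref{model} with two levels, $j=(1,1)$, constant $Q$, $\varphi_1(x)=h(x_1+x_2)$ and $\varphi_2=r$. Let $n=(n_1,n_2)$ and $\widehat n=n_1n_2$. The entries of a 2-level Toeplitz matrix whose symbol depends only on $x_1+x_2$ couple only points on the same diagonal of the $n_1\times n_2$ grid. The preconditioned matrix is therefore similar to the direct sum of $rI$ and the matrices $A_l(h)$, where $l$ runs over the lengths of these diagonals.

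Every length $l\le\min(n_1,n_2)$ occurs. For the continuous $h$ of Theorem \ref{fixed}(ii), the smallest modulus of an eigenvalue thus tends to $0$, and the largest to $\infty$, along the whole family as $\min(n_1,n_2)\to\infty$.

For $n=(m,2m)$ there are $3m-1$ diagonals, and $m+1$ of them have length $m$. By Theorem \ref{main}, the worst-case number of outliers over $h\in\cH$ has exact order $\sqrt{\widehat n}\log\widehat n$ on these grids. For the fixed continuous $h$ above, it is not $O(\sqrt{\widehat n})$. So the count $O(\sqrt{\widehat n})$, observed in \cite{DGMSS} for trigonometric polynomial symbols, does not extend to all continuous data in \eqref{model}.
\end{Case}

For the one-level model with constant $Q$, the distribution theorem needs no regularity of $h$, while Theorems \ref{dini} and \ref{main} give the exact limits of localization and of the outlier count. We have not determined the worst case when $Q$ depends on $x$, or when $\varphi_1$ is a general function of two variables. For those larger classes our examples give one-sided bounds only.

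\end{document}
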